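# Accuracy of the Mean-Field Spectrum in a Wire with Random Imaginary Scalar Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that the eigenvalues of a particle in a random imaginary scalar potential fill a sharply bounded band uniformly. We test this for Gaussian white noise on a two-dimensional Dirichlet strip, restricted to its $N$ lowest transverse modes, in the limit of infinite length followed by high energy. For large $N$ we prove that the fraction of eigenvalues outside the band lies between two positive multiples of $N^{-2/3}$. No adjustment of the band width reproduces the distribution function of the imaginary parts to better than this order. The same bounds hold for a family of $N$-channel wires with linear dispersion. For one member of the family, whose potential is drawn from the Gaussian orthogonal ensemble, we find the eigenvalue density exactly and express its edge profile through the Tracy–Widom distribution.

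---

Random non-Hermitian Hamiltonians describe pinned flux lines [1], waves in amplifying media [2], solitons generated by noise [3], and self-repelling polymers [4]. The polymer problem led Izyumov and Simons [4] to a particle in an imaginary scalar potential. Their saddle-point analysis gave a constant density of states (DoS) inside a sharp boundary. They found that the Goldstone modes leave this result unchanged, and they attributed its small discrepancies with numerics to massive fluctuations. Here we prove a lower bound on the error of this law in a wire, and find the exact order of the number of states that it misses.

We consider the Hamiltonian
$$
\hat H=-\nabla^2+iV(\mathbf r),\qquad \langle V(\mathbf r)V(\mathbf r')\rangle=\gamma\,\delta^2(\mathbf r-\mathbf r'), \tag{1}
$$
with $V$ real, centred and Gaussian, on the Dirichlet strip $(r_\parallel,r_\perp)\in[0,L]\times[0,\pi]$. As an ultraviolet cutoff we retain the modes $\phi_a=\sqrt{2/\pi}\sin ar_\perp$ with $1\le a\le N$. The eigenvalue equation is then the stochastic differential equation
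$$
\psi''=(H_\perp-z+i\hat V)\psi,\qquad H_\perp={\rm diag}(a^2),\qquad \hat V_{ab}=\int\phi_a\phi_bV\,dr_\perp. \tag{2}
$$
The eigenvalues $z=x+iy$ are the zeros of the entire function $\det\psi(L)$, where $\psi$ is the matrix solution with $\psi(0)=0$, $\psi'(0)=1$. Let $\rho$ be their mean density per unit area of the strip as $L\to\infty$. The prediction of Ref. [4] is
$$
\rho(z)=\begin{cases}(4\pi\gamma)^{-1},&|y|<1/\tau,\\ 0,&|y|>1/\tau,\end{cases}\qquad \frac1\tau=2\pi\gamma\nu, \tag{3}
$$
where $\nu=N/(2\pi^2\sqrt x)$ is the clean DoS at high energy.

The quasi-classical regime $x\tau\gg1$ assumed there is reached by sending $x\to\infty$ at fixed $\gamma$ and $N$. We will show that in this limit
$$
2\pi\gamma\,\rho\Big(x+\frac{\xi+i\eta}{\tau}\Big)d\xi\,d\eta\ \longrightarrow\ d\xi\,\mu_N(d\eta) \tag{4}
$$
against continuous test functions of compact support, where $\mu_N$ is a symmetric probability measure. Equation (3) would make $\mu_N$ uniform on $[-1,1]$. Our main result, Theorem 1 below, is that for large $N$ it has mass of order exactly $N^{-2/3}$ outside this interval, and that no other choice of $\tau$ improves the order of the error.

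Earlier work on states beyond the boundary used optimal fluctuations [5] and supersymmetric instantons [6]. For a wire with additional strong real disorder, the instanton action of Marchetti and Simons [6] vanishes as the power $3/2$ of the distance to the boundary. This suggests the scale $N^{-2/3}$, but the method is not rigorous and requires a large action, which excludes the edge region itself. Rigorous results include the mean-field DoS in free probability [7] and the circular law for block band matrices of slowly growing width [8]. Neither resolves an edge layer. An exact DoS is known for a single channel without forward scattering [3]. The Hermitian $N$-channel problem has recently been solved, and has a band edge of width $N^{-4/5}$ [9]. We know of no earlier rigorous estimate of the edge layer for (1).

Our proof averages over the fast phases of the transfer matrix, as in the theory of disordered wires [10]. A resolvent of the reflection matrix then obeys a noisy Burgers equation. Such equations are a familiar tool for Dyson Brownian motion [11]. We use ours in the stationary state, with test functions modelled on the entropy–flux pairs of conservation laws [12]. The stationary distribution itself is not needed.

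The high-energy limit leads to the family of wires
$$
\hat H_{\rm lin}=\begin{pmatrix}-i\partial_t&0\\0&i\partial_t\end{pmatrix}+i\begin{pmatrix}F&G\\ \bar G&\bar F\end{pmatrix}, \tag{5}
$$
with equal right- and left-moving amplitudes at both ends. The $N\times N$ matrices $F=F^\dagger$ and $G=G^T$ are independent centred Gaussian white noises. Omitting the factor $\delta(t-t')$, their covariances are $\langle G_{ab}G_{cd}\rangle=0$ and
$$
\begin{aligned}
\langle F_{ab}F_{cd}\rangle&=\delta_{ad}\delta_{bc}+g_0\,\delta_{ab}\delta_{cd}+(g_1-1)\delta_{abcd},\\
\langle G_{ab}\bar G_{cd}\rangle&=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+(g_2-2)\delta_{abcd}.
\end{aligned}\tag{6}
$$
Here $\delta_{abcd}$ is $1$ if all four indices agree and $0$ otherwise. We fix $g_0,g_1\ge0$ and $g_2>1$. The strip will correspond to $(g_0,g_1,g_2)=(1,\frac12,\frac32)$. At eigenvalue $\zeta$, the $2N\times N$ matrix of solutions obeys the Stratonovich equation
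$$
\dot Y=MY,\qquad Y=\binom{Y_+}{Y_-},\qquad M=\begin{pmatrix}i\zeta+F&G\\-\bar G&-i\zeta-\bar F\end{pmatrix}. \tag{7}
$$
With $Y_\pm(0)=1$, the characteristic determinant is $\det(Y_+-Y_-)(L)$.

We first relate the DoS to a growth rate. The transfer matrices of (2) and (7) are complex symplectic. The span of the solutions therefore diffuses on the compact manifold $\mathcal L$ of Lagrangian subspaces of $\mathbb C^{2N}$. Let $\mathfrak g$ be the smallest real Lie algebra that contains the noise directions and is stable under commutation with the drift. If $\mathfrak g$ acts transitively on $\mathcal L$, Hörmander's theorem [13] gives a jointly smooth, hence bounded, transition density over unit length. For (7) this holds because the $G$ directions generate the compact symplectic algebra.

For (2), write $\mathsf e(S)=\left(\begin{smallmatrix}0&S\\0&0\end{smallmatrix}\right)$, $\mathsf f(S)=\left(\begin{smallmatrix}0&0\\S&0\end{smallmatrix}\right)$ and $\Sigma={\rm diag}(1,-1)$. The drift is $X=\mathsf e(1)+\mathsf f(H_\perp-z)$. The noise directions include $\mathsf f(i)$, and $\mathsf f(iS)$ for some $S$ with no zero entry. Thus $\mathfrak g$ contains, in turn,
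$$
i\Sigma=[X,\mathsf f(i)],\qquad 2\mathsf f(1)=[i\Sigma,\mathsf f(i)],\qquad \Sigma=[X,\mathsf f(1)].
$$
Commuting $X$ once and twice with $\Sigma$ then gives $\mathsf e(1)$ and $\mathsf f(H_\perp-z)$. The set $\{S:\mathsf f(S)\in\mathfrak g\}$ is a complex vector space, and it is closed under anticommutators because $[[\mathsf e(1),\mathsf f(S)],\mathsf f(S')]=-\mathsf f(SS'+S'S)$. Since $H_\perp$ has distinct eigenvalues, this set contains all diagonal matrices, and hence all symmetric ones. So $\mathfrak g=\mathfrak{sp}(2N,\mathbb C)$.

Now let $\mathcal T_L$ be the transfer matrix acting on the span of the Plücker vectors $v$ of points of $\mathcal L$. The characteristic determinant is a fixed non-zero linear functional of $\mathcal T_Lv_0$. For non-zero linear maps $\mathcal M$ on this span, the integral of $\ln(\|\mathcal M\|\|v\|/\|\mathcal Mv\|)$ over $\mathcal L$ is bounded uniformly in $\mathcal M$. Indeed, in finitely many bounded charts this reduces to the integrability of $\ln|p|$ for normalised polynomials $p$ of bounded degree. Applying the density bound to the last and first unit of length gives
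$$
\langle\ln|\det|\rangle=\langle\ln\|\mathcal T_Lv_0\|\rangle+O(1)=\langle\ln\|\mathcal T_{L-1}\|\rangle+O(1).
$$

By subadditivity, $L^{-1}\langle\ln|\det|\rangle$ converges. We call the limit $\Lambda_{\rm strip}(z)$ for (2) and $\Lambda(\zeta)$ for (7). The approximating functions are subharmonic and locally uniformly bounded above. For such functions, convergence almost everywhere to a finite limit implies convergence in $L^1_{\rm loc}$ [14]. We obtain the Thouless formula [15]: the DoS per unit length exists and equals $(2\pi)^{-1}$ times the Laplacian of the growth rate.

In (7) the noise alone generates a transitive algebra, so the diffusion is irreducible by the support theorem [16]. Having a continuous transition density on a compact space, it converges uniformly and exponentially to a unique stationary law. From now on $\langle\cdots\rangle$ denotes the average in this law. Let $\mathcal A$ be the generator of (7), and for $h>0$ set
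$$
\Psi_h=\tfrac12\ln\det(hY_+^\dagger Y_++Y_-^\dagger Y_-).
$$
Then $\Psi_1$ is the logarithm of the Plücker norm, while $\Psi_h-\Psi_1$ and $\mathcal A\Psi_h$ are smooth functions on $\mathcal L$. Hence, as in Khasminskii's formula [17],
$$
\Lambda=\langle\mathcal A\Psi_h\rangle\quad\text{for every }h>0,\qquad \mathcal A(\Psi_1+\chi)=\Lambda. \tag{8}
$$
Here $\chi=\int_0^\infty e^{t\mathcal A}(\mathcal A\Psi_1-\Lambda)\,dt$. It is smooth by hypoellipticity and shares the unitary symmetries of the noise.

Uniqueness of the stationary law makes $\Lambda$ continuous. A phase rotation of $Y_\pm$ removes ${\rm Re}\,\zeta$, and exchanging $Y_+$ with $Y_-$ reverses $\zeta$. Neither changes the law of the noise. So $\Lambda$ is an even convex function of $\eta={\rm Im}\,\zeta/2N$. We write
$$
\Lambda=\Lambda_\infty+4N^2\mathcal E(\eta),\qquad \Lambda_\infty=2N^2\eta-\tfrac12N(N+g_2-1), \tag{9}
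$$
and define $\mu_N=d^2\mathcal E/d\eta^2$ as a measure. The DoS of (5) per unit length is then $(N/\pi)\,d{\rm Re}\,\zeta\ \mu_N(d\eta)$.

To reduce the strip to this family, put
$$
K=(x-H_\perp)^{1/2},\quad Y_\pm=K^{-1/2}\psi'\pm iK^{1/2}\psi,\quad t=\frac{\gamma r_\parallel}{4\pi x},\quad \zeta=2N\tau(z-x),
$$
where $x$ is now the reference energy in (4). Equation (2) becomes
$$
\dot Y=i\begin{pmatrix}\Omega&0\\0&-\Omega\end{pmatrix}Y+\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\otimes\big[\kappa(\mathcal V+i\zeta)\kappa\big]Y.
$$
Here $\Omega=4\pi xK/\gamma$ and $\kappa=(K/\sqrt x)^{-1/2}=1+O(1/x)$. The white noises $\mathcal V_{ab}$ and $\mathcal V_{cd}$ have covariance $I_{abcd}=\pi\int\phi_a\phi_b\phi_c\phi_d$.

Set $\kappa=1$ in the second term, and split its generator into Fourier components $\mathcal A_n$, $n\in\mathbb Z^N$, under the rotations $Y_\pm\to{\rm diag}(e^{\pm i\varphi_a})Y_\pm$. Since $I_{aabb}=1+\frac12\delta_{ab}$, the component $\mathcal A_0$ is the generator $\mathcal A$ with parameters $(1,\frac12,\frac32)$. The other components oscillate with frequency
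$$
n\cdot\Omega=\frac{4\pi}\gamma\Big[x^{3/2}\sum_an_a-\tfrac12x^{1/2}\sum_an_aa^2+o(1)\Big].
$$
If both sums vanish for a component that occurs, then $n=e_a+e_b-e_c-e_d$ with $a^2+b^2=c^2+d^2$ and $I_{abcd}\ne0$. The last condition forces the pairs $\{|a-b|,a+b\}$ and $\{|c-d|,c+d\}$ to share an element. Their sums of squares agree, so the pairs coincide and $n=0$.

Thus $|n\cdot\Omega|$ grows at least as $x^{1/2}$ for every non-zero component. By (8), the full generator maps
$$
\Psi_1+\chi-\sum_{n\neq0}\frac{\mathcal A_n(\Psi_1+\chi)}{i\,n\cdot\Omega}
$$
to $\Lambda+O(x^{-1/2})$. Consequently $(4\pi x/\gamma)\Lambda_{\rm strip}(z)\to\Lambda(\zeta)$ for each $\zeta$. The left side is locally uniformly bounded above, because the fast rotation leaves $\Psi_1$ unchanged. We may therefore take Laplacians, which gives (4). It remains to study $\mathcal E$ for the family (5). Below, $c$ and $C$ denote positive constants that depend only on $g_0,g_1,g_2$.

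The analysis rests on an exact formula for $\mathcal A\Psi_h$. Let $S=Y_+Y_-^{-1}=S^T$ be the reflection matrix. The orthogonal projection on the span of $\binom{\sqrt h\,Y_+}{Y_-}$ is
$$
P=\begin{pmatrix}A&B\\ \bar B&1-\bar A\end{pmatrix},\qquad A=\frac{hSS^\dagger}{1+hSS^\dagger},\qquad B=\sqrt h\,(1-A)S.
$$
Until Theorem 1, a prime denotes $\partial/\partial h$. We have
$$
BB^\dagger=hA'=A(1-A),\qquad hB'=(\tfrac12-A)B, \tag{10}
$$
and these identities extend by continuity to points where $Y_-$ is singular.

Let $\tilde M$ be $M$ conjugated by ${\rm diag}(\sqrt h,1)$. Along the flow of a constant matrix $M$, the first two derivatives of $\Psi_h$ are ${\rm Re\,tr}\,\tilde MP$ and ${\rm Re\,tr}(\tilde M+\tilde M^\dagger)(1-P)\tilde MP$. The $F$ noise contributes $4\,{\rm tr}[F(1-A)FA+FB\bar F\bar B]$ to the second derivative. Up to terms of zero mean, the $G$ noise contributes
$$
(h^{-1}-1)\,{\rm tr}\,G\bar A\bar GA+(h-1)\,{\rm tr}\,G(1-\bar A)\bar G(1-A).
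$$
Contracting with (6), we find
$$
\begin{aligned}
2\mathcal A\Psi_h={}&4N\eta\,(N-2\,{\rm tr}A)+4\,{\rm tr}A\ {\rm tr}(1-A)\\
&+(h^{-1}-1)\big[({\rm tr}A)^2+\mathsf d(A)\big]+(h-1)\big[({\rm tr}(1-A))^2+\mathsf d(1-A)\big]\\
&+4(1+2g_0)\,{\rm tr}[A(1-A)]+4(g_1-1)\sum_a\big[A_{aa}(1-A_{aa})+|B_{aa}|^2\big],
\end{aligned}\tag{11}
$$
where $\mathsf d(A)=\sum_{a\ne b}|A_{ab}|^2+(g_2-1)\sum_aA_{aa}^2$. Because $g_2>1$, the quantity $\mathsf d(A)$ is comparable to ${\rm tr}A^2$.

We restrict to $0<h\le\frac16$, write $\eta=1+\delta$, and introduce the random functions
$$
m=\frac{{\rm tr}A}{Nh},\qquad T=\frac{{\rm tr}A^2}{(Nh)^2},\qquad Q=\frac2{N^2}(\mathcal A\Psi_h-\Lambda_\infty).
$$
They satisfy $0\le m\le1/h$ and $m'=-NT$, and $T$ is non-increasing in $h$. Completing the square in $m$ turns (11) into
$$
Q=h(Du^2-\beta)+\mathcal R,\qquad u=m-m_*, \tag{12}
$$
with the deterministic coefficients
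$$
D=1-6h+h^2\ge\tfrac1{36},\qquad m_*=\frac{1+4\delta+h}D,\qquad \beta=\frac{8[h(1+\delta)+\delta(1+2\delta)]}D.
$$
The remainder has the form $N^2\mathcal R=h^{-1}(1-h)^2\mathsf d(A)+\mathcal R_1$, and (10) gives $|\mathcal R_1|+h|\mathcal R_1'|\le C(hN+{\rm tr}A)$. Using ${\rm tr}A\le hN^2\sqrt{T/N}$, we get
$$
\mathcal R/h\ge cT-C/N,\qquad |\mathcal R|/h+|\mathcal R'|\le C(T+1/N). \tag{13}
$$
In these variables (8) reads
$$
8\mathcal E/h=D\langle u^2\rangle-\beta+\langle\mathcal R\rangle/h. \tag{14}
$$

Letting $h\to0$ in (14) shows that $\mathcal E\ge0$. Also $Q\le Ch+hm(C/h-8\eta)$ for every $h$, so $\mathcal E\to0$ as $\eta\to\infty$. Evenness of $\Lambda$ gives $\mathcal E(-\eta)=\mathcal E(\eta)+\eta$. Hence $\mu_N$ is a symmetric probability measure, as claimed, and
$$
\mathcal E(\eta)=\int_\eta^\infty\mathcal F(\tilde\eta)\,d\tilde\eta,\qquad \mathcal F(\eta)=\mu_N\big((\eta,\infty)\big). \tag{15}
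$$

Assume from now on that $|\delta|\le\frac1{10}$. Then $0<m_*\le C$ and $1\le m_*'\le C$. Thus $u\ge-C$, the function $u$ decreases in $h$, and
$$
NT+1\le|u'|\le NT+C. \tag{16}
$$
Since $m=2\Psi_h'/N$, we have $\mathcal Au=NQ'$. This is the Burgers equation. Its noise is $2/N$ times the $h$-derivative of
$$
{\rm tr}\,F(2A-1)+(h-1)h^{-1/2}\,{\rm Re\,tr}\,\bar GB.
$$
By (6) and (10), the intensity $\Gamma$ of this noise is at most $CN^{-2}[h^{-2}({\rm tr}A)^2+h^{-1}{\rm tr}A+h^{-3}{\rm tr}A^2]$. Stationarity therefore gives, for every smooth $\varphi$,
$$
\langle\varphi(u)\,Q'\rangle=-\frac1{2N}\Big\langle\frac{d\varphi}{du}\,\Gamma\Big\rangle,\qquad 0\le\Gamma\le C(T/h+1+u^2). \tag{17}
$$

We measure distances from the edge in units of $\Delta=N^{-2/3}$ and put
$$
e_N(s)=\Delta^{-2}\mathcal E(1+s\Delta).
$$
The uniform law would give $e_N(s)=0$ for $s\ge0$ and $s^2/4$ for $s<0$. In the estimates that follow, $s$ is fixed and $N$ is sufficiently large, depending on $s$.

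We first show that $e_N(0)$ cannot be small. Take $\delta=0$, and suppose that $e_N(0)\le\alpha^2$ for a fixed $\alpha\in(0,1)$. At $h=\alpha\Delta$, equations (13) and (14) give $\langle u^2\rangle+\langle T\rangle\le C\alpha\Delta$. We transfer this to $h=\Delta$, using the monotonicity of $u$ and $T$, the bound (16), and $N\Delta^{3/2}=1$. Writing $u_\pm=\max(\pm u,0)$, we obtain there
$$
\langle T\rangle\le C\alpha\Delta,\qquad\langle u_+^2\rangle\le C\alpha\Delta,\qquad\langle|u|\rangle\le C\sqrt{\alpha\Delta}. \tag{18}
$$

To control rare large negative values of $u$, apply (17) at $h=\Delta$ with a smooth step $\varphi$. Let it equal $1$ for $u\le-20\sqrt\Delta$ and $0$ for $u\ge-10\sqrt\Delta$, with slope $O(\Delta^{-1/2})$. On its support $uu'\ge0$. Since $(hD)'\ge\frac34$ and $(h\beta)'\le17\Delta$, we have there
$$
Q'=(hD)'u^2+2hDuu'-(h\beta)'+\mathcal R'\ge\tfrac12u^2-C(T+1/N).
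$$
By (18), the right side of (17) is at most
$$
C\Delta\big[\langle T\rangle/\Delta+{\rm Prob}(u\le-10\sqrt\Delta)\big]\le C\sqrt\alpha\,\Delta.
$$
Hence $\langle\varphi u^2\rangle\le C\sqrt\alpha\,\Delta$, and
$$
\langle u^2\rangle\le\langle u_+^2\rangle+20\sqrt\Delta\,\langle|u|\rangle+\langle\varphi u^2\rangle\le C\sqrt\alpha\,\Delta.
$$
But (14) and $\mathcal E\ge0$ require $\langle u^2\rangle\ge(8-C\alpha)\Delta$. This is a contradiction for small $\alpha$. Therefore
$$
e_N(0)\ge c. \tag{19}
$$

To convert (19) into a count of eigenvalues, we must exclude the possibility that it comes from a few states far outside the band. This requires control of the positive values of $u$.

**Lemma.** *There is a constant $K_0\ge1$ with the following property. Let $\lambda>0$ and $0<h_0<\frac16$, and put $w=\lambda\sqrt h\,u$ and $\epsilon=\lambda/(N\sqrt h)$. Suppose that on $[h_0,\frac16]$*
$$
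\epsilon\le1/K_0,\qquad(h\beta)'\ge K_0\big[\epsilon h+(Nh)^{-2}\big].
$$
*Then*
$$
\langle e^{w(h_0)}\rangle+\lambda^2\int_{h_0}^{1/6}(h\beta)'\langle e^w\rangle\,dh\le C. \tag{20}
$$

*Proof.* Take $\varphi=e^w$ in (17). By (12), (13) and (16),
$$
\lambda^2\big[(h\beta)'-C\epsilon h\big]\langle e^w\rangle\le\Big\langle e^w\big[(Dw^2)'+C_1\lambda^2|u'|/N+C\epsilon w^2\big]\Big\rangle,
$$
with constants independent of $K_0$. We use the identities
$$
\begin{aligned}
e^w(Dw^2)'&=[2D(w-1)e^w]'+D'(w^2-2w+2)e^w,\\
\lambda^2e^w|u'|/N&=-(\epsilon e^w)'+\frac\epsilon{2h}(w-1)e^w.
\end{aligned}
$$
Since $D'\le-5$ and $w^2-2w+2\ge w^2/2$, the term containing $D'$ absorbs $C\epsilon w^2$ for large $K_0$.

Set $J=\langle[2D(w-1)-C_1\epsilon]e^w\rangle$. Expressing $\langle(w-1)e^w\rangle$ through $J$ produces an additional term of at most $C\lambda^2(Nh)^{-2}\langle e^w\rangle$. For large $K_0$ we conclude that
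$$
J'+\frac{C_1\epsilon}{4Dh}J\ge\tfrac12\lambda^2(h\beta)'\langle e^w\rangle.
$$
At $h=\frac16$ we have $m\le6<m_*$, so $J(\frac16)<0$. The integrating factor, normalised at $h_0$, is at least one. Thus the integral of the right side over $[h_0,\frac16]$ is at most $-J(h_0)$. Finally, $[2D(1-w)+C_1\epsilon+1]e^w$ is bounded above for real $w$, so $-J(h_0)\le C-\langle e^{w(h_0)}\rangle$. ∎

The formula for $\beta$ gives $(h\beta)'\ge4(h+\delta_+)$ whenever $h\ge-\delta$. The Lemma therefore applies with $\lambda=N\sqrt{h_0}/K_0$, provided that $-\delta\le h_0\le\frac1{24}$ and $N^2h_0^2(h_0+\delta_+)\ge K_0$. It yields a point $h_1\in[h_0,2h_0]$ with
$$
\langle e^{w(h_1)}\rangle\le\frac C{N^2h_0^2(h_0+\delta_+)}.
$$
Differentiating (14), and using (13) and (16), we find for $h\ge h_0$
$$
8\mathcal E/h^2\le C\big(1+\langle u_+^2\rangle\big)-\langle(u+b)_+^2\rangle',\qquad b=C/(Nh_0).
$$
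We integrate over $[h_1,2h_1]$. The function $u$ decreases, and at $h_1$ we have $(u+b)_+^2\le Cb^2e^w$. Hence
$$
\mathcal E\le Ch_0^2+\frac C{N^4h_0^3(h_0+\delta_+)}.
$$
Choosing $(\delta,h_0)=(s\Delta,s^{-1/5}\Delta)$ and $(-s\Delta,s\Delta)$ gives, for all $s$ above a constant $s_0$,
$$
e_N(s)\le Cs^{-2/5},\qquad e_N(-s)\le Cs^2. \tag{21}
$$

One further estimate is needed to show that the excess states do not simply reflect a displaced sharp edge. Take $s$ large, and put
$$
h_*=s\Delta,\qquad\delta=-2h_*,\qquad h_0=h_*+K_0\Delta,\qquad U=u/\sqrt\Delta.
$$
For $h\le3h_*$, with error constants depending on $s$,
$$
h\beta=8(h-h_*)^2-8h_*^2+O(\Delta^3),\qquad(h\beta)'=16(h-h_*)+O(\Delta^2). \tag{22}
$$
By (14) and (21), $\langle u^2\rangle\le Cs\Delta$ at $h_*/2$ and at $h_*$. Monotonicity gives $\frac12h_*NT(h_0)\le u(h_*/2)-u(h_*)$. Therefore
$$
\langle T(h_0)\rangle\le C\Delta/\sqrt s. \tag{23}
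$$

Now apply the Lemma with $\lambda=1/(\Delta\sqrt s)$. Then $w=U\sqrt{h/h_*}$, $\epsilon\le1/s$ and $\epsilon h=\Delta\sqrt{h/h_*}$. The hypothesis follows from (22) for $h\le2h_*$, and from $(h\beta)'\ge4h$ beyond. The two terms of (20) give, for some $h_1\in[2h_*,3h_*]$ and every $q>0$,
$$
\langle U_+(h_0)^3\rangle\le C,\qquad{\rm Prob}\big(U(h_1)\ge-q\big)\le Ce^{2q}/s. \tag{24}
$$

Next take $\varphi=u$ in (17) at $h_0$. There
$$
uQ'=(hD)'u^3-2hDu^2|u'|-(h\beta)'u+u\mathcal R',\qquad|u\mathcal R'|\le hDu^2|u'|+\frac{C|u'|}{N^2h}.
$$
Dividing by $\Delta^{3/2}$ and using (22)–(24), we obtain $\langle U_-^3+h_0U^2|U'|\rangle\le C+C\langle|U|\rangle$. By (16) and the monotonicity of $T$, we also have $0\le U(h_0)-U(h_1)\le Ch_0|U'(h_0)|$. Writing $U$ for $U(h_0)$, it follows that
$$
\langle|U|^3\rangle\le C,\qquad\big\langle U^2\,[U-U(h_1)]\big\rangle\le C.
$$

At least one of the events $U-U(h_1)\ge q/2$, $U\le-q/2$ and $U(h_1)\ge-q$ must occur. The first two contribute at most $C/q$ to $\langle U^2\rangle$. By Hölder's inequality, the third contributes at most $C(e^{2q}/s)^{1/3}$. The choice $q=\frac14\ln s$ gives $\langle U^2\rangle\le C/\ln s$. Substituting this, (22) and (23) into (14) at $h_0$, and renaming $2s$ as $s$, we arrive at
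$$
e_N(-s)\le\frac{s^2}4+\frac{Cs}{\ln s}. \tag{25}
$$

These estimates combine to give the main result.

**Theorem 1.** *Let $\mu_N$ be the limit (4) for the $N$-mode strip, or the corresponding measure for a wire (5) with fixed $g_0,g_1\ge0$ and $g_2>1$. For all sufficiently large $N$,*
$$
cN^{-2/3}\le\mu_N(|\eta|>1)\le CN^{-2/3}. \tag{26}
$$
*Moreover, if $\mathcal U_a$ is the uniform law on $[-a,a]$, then*
$$
\inf_{a>0}\ \sup_\eta\big|\mu_N\big((\eta,\infty)\big)-\mathcal U_a\big((\eta,\infty)\big)\big|\ge cN^{-2/3}. \tag{27}
$$
*The excess states occupy a layer of width $O(N^{-2/3})$: for large $s$,*
$$
\limsup_{N\to\infty}N^{2/3}\mu_N\big(|\eta|>1+sN^{-2/3}\big)\le Cs^{-7/5}. \tag{28}
$$

*Proof.* Since $\mathcal F$ is non-increasing, (15) gives
$$
e_N(0)-e_N(s)\le s\mathcal F(1)/\Delta\le e_N(-s),\qquad s\mathcal F(1+2s\Delta)/\Delta\le e_N(s).
$$
With (19), (21) and the symmetry of $\mu_N$, these imply (26) and (28).

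Suppose the distance in (27) were $o(\Delta)$ along a sequence of $N$ and $a$. Evaluating it at $\eta=1$ and using (26) gives $c\Delta\le a-1\le C\Delta$. Integrating $\mathcal F$ over $[1-s\Delta,1]$ then gives $e_N(-s)\ge s^2/4+cs-o(1)$. For large $s$ this contradicts (25). ∎

We turn now to an example in which the whole profile can be found. For $(g_0,g_1,g_2)=(0,1,2)$, the potential in (5) is a $2N\times2N$ white noise from the Gaussian orthogonal ensemble, written in the basis of right and left movers. Its law is invariant under $S\to WSW^T$ for unitary $W$. By the Takagi decomposition, invariant functions such as $\chi$ depend only on the eigenvalues $R_j$ of $SS^\dagger$.

Where the $R_j$ are distinct, positive and finite, $\mathcal A$ acts on these functions as $\sum_j(a_j\partial_j^2+b_j\partial_j)$, with $\partial_j=\partial/\partial R_j$. There are no mixed derivatives, because at diagonal $S$ the noise in $R_j$ involves only $F_{jj}$ and $G_{jj}$. Letting $h\to0$ in (11) gives $\mathcal A\Psi_0=\Lambda_\infty$. Subtracting this, we get
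$$
\begin{aligned}
\mathcal A\sum_j\ln(1+hR_j)={}&(h+h^{-1}-6)\big[({\rm tr}A)^2+{\rm tr}A^2\big]\\
&+\big[(6-2h)(N+1)-8N\eta\big]{\rm tr}A+hN(N+1).
\end{aligned}
$$
Both sides are rational in $h$. With $\Pi_j=1+6R_j+R_j^2$, comparison of the poles at $h=-1/R_j$ yields
$$
a_j=2R_j\Pi_j,\qquad b_j=\partial_ja_j+\sum_{k\ne j}\frac{a_j}{R_j-R_k}-R_j\big[8N\eta+(N+1)\partial_j\Pi_j\big].
$$
Hence $\mathcal A=p^{-1}\sum_j\partial_j\,a_jp\,\partial_j$, where $p$ is the probability density
$$
p\propto\prod_{j<k}|R_j-R_k|\prod_j\Pi_j^{-(N+1)/2}e^{-N\eta v_j/\sqrt2},\qquad e^{v_j}=\frac{1+e^\ell R_j}{1+e^{-\ell}R_j},\qquad e^\ell=3+2\sqrt2.
$$
A related Coulomb gas describes reflection from a wire with real disorder and uniform gain [2]. Since $dv_j=4\sqrt2\,dR_j/\Pi_j$, the partition function of the variables $v_j\in[0,2\ell]$ is $\mathcal Z(2\ell)$, where
$$
\mathcal Z(\omega)=\int_{[0,\omega]^N}\prod_{j<k}\sinh\frac{|v_j-v_k|}2\ \prod_je^{-N\eta v_j/\sqrt2}\,dv_j. \tag{29}
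$$

By (8), $4N^2\mathcal E=\mathcal A[\frac12\sum_j\ln(1+R_j)+\chi]$. Integrating against $p$ leaves only boundary terms. Those at $R_j=R_k$ vanish with $p$. Those of $\chi$ at $R_j=0$ and $R_j=\infty$ vanish because $\chi$ is smooth in $\arctan\sqrt{R_j}$, so that $R_j\partial_j\chi\to0$. The logarithm contributes only at $R_j=\infty$, where it gives $4\sqrt2$ times the mean particle density at $v=2\ell$. Thus
$$
\mathcal E(\eta)=\frac{\sqrt2}{N^2}\,\partial_\omega\ln\mathcal Z(\omega)\Big|_{\omega=2\ell}. \tag{30}
$$

Put $\vartheta=\sqrt2\,\eta$, and suppose $\vartheta>1$. For $\omega=\infty$, the variables $X_j=e^{-v_j}\in(0,1)$ form a real Jacobi ensemble, with density proportional to $\prod_{j<k}|X_j-X_k|\prod_jX_j^{(\vartheta N-N-1)/2}$. In this ensemble $\mathcal Z(\omega)/\mathcal Z(\infty)={\rm Prob}(v_{\max}\le\omega)$.

We use the soft-edge theorem of Johnstone [18], in the form valid for all $N$ due to Holcomb and Moreno Flores [19]. In our variables it states that, if $\vartheta$ tends to a finite limit greater than $1$ as $N\to\infty$, then
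$$
{\rm Prob}\Big(v_{\max}\le2\ln\frac{\vartheta+1}{\vartheta-1}+\sigma\lambda\Big)\to F_1(\lambda),\qquad\sigma^3=\frac{16\,\vartheta}{N^2(\vartheta^2-1)^2},
$$
where $F_1$ is the orthogonal Tracy–Widom distribution function [20]. For $\eta=1+s\Delta$ this gives
$$
\mathcal Z(2\ell+2\sqrt2\,\Delta\lambda)/\mathcal Z(\infty)\to F_1(2s+\lambda).
$$

On the ordered sector the integrand of (29) is log-concave, and the domain is jointly convex in $v$ and $\omega$. Marginals of log-concave functions are log-concave [21], so $\ln\mathcal Z$ is concave in $\omega$. We may therefore differentiate the logarithm of the limit in $\lambda$. By (30), $e_N(s)\to\frac12(\ln F_1)'(2s)$. Since $e_N$ is convex, we may differentiate once more in $s$. This proves our second result.

**Theorem 2.** *For the wire (5) with $(g_0,g_1,g_2)=(0,1,2)$ and every $N\ge1$,*
$$
\mu_N(d\eta)=\frac{\sqrt2}{N^2}\,\partial_\eta^2\,\partial_\omega\ln\mathcal Z(\omega)\Big|_{\omega=2\ln(3+2\sqrt2)}\,d\eta,
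$$
*with $\mathcal Z$ given by (29). For every real $s$,*
$$
\lim_{N\to\infty}N^{2/3}\mu_N\big(\eta>1+sN^{-2/3}\big)=-(\ln F_1)''(2s).
$$

In particular, the fraction of states of this wire outside the mean-field band is asymptotic to $-2(\ln F_1)''(0)\,N^{-2/3}\approx0.43\,N^{-2/3}$.

In conclusion, the condition $x\tau\gg1$ does not by itself make the uniform law exact in a wire. For the scalar Hamiltonian restricted to a large number $N$ of transverse modes, a fraction of order $N^{-2/3}$ of the states remains outside the mean-field boundary at infinite energy, and no renormalisation of $\tau$ removes the error. In the orthogonal-ensemble wire the rounded edge is given by derivatives of $\ln F_1$. For the scalar strip we have determined the order of the effect but not its profile, and our results make no assertion about the infinite plane.
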